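\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lpi}[1]{#1^{-1}_{\downarrow}}
\newcommand{\upi}[1]{#1^{-1}_{\uparrow}}

\title{Short Proofs for the Network Calculus Algorithmic Toolbox:\\ Pseudo-Inverse and Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Software for Network Calculus (NC) works with piecewise affine, ultimately pseudo-periodic (UPP) curves. Zippo, Nikolaus and Stea showed that this class contains the lower and upper pseudo-inverses of its non-decreasing members, and that it is closed under composition when the inner curve is finite, non-negative and non-decreasing. They also gave formulas for the start, length and height of the resulting period.

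We give a simpler, self-contained proof. One change of variable in a supremum yields the parameters of both pseudo-inverses, for curves that are neither ultimately constant nor ultimately infinite. One formula replaces the eight cases that describe their shape, and covers those two exceptions as well. For composition, a single chain of equalities serves general and ultimately affine operands alike. We recover all the parameters of the three original theorems, except that the start given for composition is not always valid. We exhibit a counterexample, and prove that every later time is a valid start.
\end{abstract}

\section{Introduction}

Network Calculus (NC) derives worst-case bounds for a network from curves that constrain its traffic and its service \cite{Cruz,Chang,LBT}. To carry out such derivations on a computer, one needs a class of curves that have finite descriptions and that the operators of the theory preserve. Bouillard and Thierry \cite{BT} identified such a class for the min-plus operators: the piecewise affine functions that are ultimately pseudo-periodic (UPP). A UPP function $f$ satisfies $f(t+d_f)=f(t)+c_f$ from some time $T_f$ on.

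Three further operators are in common use. The lower and upper pseudo-inverses $\lpi{f}$ and $\upi{f}$ translate between min-plus and max-plus models \cite{Liebeherr}, and composition expresses the service that a round-robin scheduler offers to a flow \cite{IWRR}. Zippo, Nikolaus and Stea \cite{ZNS} added them to the toolbox; see \cite{Isospeed,Thesis} for later developments. Their main result is that these operators preserve the class, with the following parameters.\footnote{Statement numbers and comparisons refer to the May 2022 arXiv text of \cite{ZNS}. We have not checked them against the journal version or against \cite{Isospeed,Thesis}.}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
In \cite{ZNS} & Result & Start & Length & Height\\
\hline
Theorem 9 & $\lpi{f}$ & $f(T_f+d_f)$ & $c_f$ & $d_f$\\
Theorem 10 & $\upi{f}$ & $f(T_f)$ & $c_f$ & $d_f$\\
Theorem 13 & $f\circ g$ & $\tau=\max\{\lpi{g}(T_f),T_g\}$ & $N_{d_f}D_{c_g}\,d_g$ & $D_{d_f}N_{c_g}\,c_f$\\
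\hline
\end{tabular}
\end{center}
In the first two rows, $f$ is non-decreasing and neither ultimately constant nor ultimately infinite. In the third, $g$ is finite, non-negative and non-decreasing, and $N_x$, $D_x$ are the numerator and denominator of $x$.

The argument in \cite{ZNS} treats each pseudo-inverse separately. It picks a level attained by $f$, locates the first or last time at which $f$ takes that level, and follows this time from period to period. Further work is needed when $f$ jumps, since some levels are then not attained, and others have no first or last time. The shape of the pseudo-inverses is obtained from eight local configurations, each worked out for both operators.

In this paper, we prove the result with less machinery.
\begin{itemize}
\item We never locate the extremal time. Translating the set under the supremum proves the first two rows together, at attained and unattained levels alike (Theorem~\ref{thm:inv}).
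\item We index levels by the right limits of $f$ at its breakpoints. The eight configurations then become one formula, shared by the two pseudo-inverses (Proposition~\ref{prop:shape}).
\item For composition we keep the idea of \cite{ZNS}, which is to apply the periodicity of $g$ and then that of $f$. Stating it for any solution of $m\,c_g=n\,d_f$ makes it one line long, and removes the three separate proofs for ultimately affine operands (Theorem~\ref{thm:comp} and Remark~\ref{rem:UA}).
\end{itemize}

One entry of the table is false as printed: the pseudo-periodicity of $f\circ g$ can fail at the single time $t=\tau$. We prove it for all $t>\tau$, and at $t=\tau$ whenever $g(\tau)\ge T_f$, for instance when $g$ is right-continuous at $\tau$. We also supply a finite start when $\tau=+\infty$. Every other entry is proved as stated.

The tools are elementary and not new. The supremum form of both pseudo-inverses appears in \cite{Liebeherr,LeBoudec,ZNS}. That inversion exchanges jumps and plateaus is classical, see \cite{Wacker}. That it carries a translation symmetry over to the inverse is familiar from lifts of circle maps. Our contribution is an arrangement of these facts in which continuity never has to be examined. No outside result is used in the proofs.

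Sections~\ref{sec:basics} and~\ref{sec:background} fix the setting. Section~\ref{sec:inv} deals with the pseudo-inverses and Section~\ref{sec:comp} with composition. Section~\ref{sec:poc} works through an example, which includes the counterexample just mentioned, and Section~\ref{sec:end} concludes.

\section{Network Calculus Basics}\label{sec:basics}

A flow is described by the cumulative amount $A(t)$ of data that it has sent by time $t$. It has \emph{arrival curve} $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for $s\le t$. A node offers it the \emph{service curve} $\beta$ if the cumulative output at time $t$ is at least $\inf_{0\le s\le t}\{A(s)+\beta(t-s)\}$.

Two standard curves are the rate-latency curve $R\,[t-\theta]^+$, where $[x]^+=\max\{x,0\}$, and the stair function $\lceil t\rceil$, which constrains a source that sends one unit-size packet per time unit. The first has a plateau, and the second has both plateaus and jumps. Proofs about NC curves must therefore allow for both.

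\section{Mathematical Background and Notation}\label{sec:background}

Times range over the set $\Q^+$ of non-negative rationals, and curves are functions $\Q^+\to\Q\cup\{\pm\infty\}$. Suprema and infima of sets of times are taken in the extended real interval $[0,+\infty]$, so that $\sup\emptyset=0$ and $\inf\emptyset=+\infty$. We use the rational model of \cite{BT,ZNS}.

\begin{defn}[Piecewise Affine Function]\label{def:PA}
A curve $f$ is \emph{piecewise affine} (PA) if there are rational \emph{breakpoints} $0=a_0<a_1<\cdots$, tending to $+\infty$, such that
\[
f(t)=u_i+\rho_i\,(t-a_i)\qquad\text{for } t\in\left]a_i,a_{i+1}\right[.
\]
Here $u_i=f(a_i^+)\in\Q\cup\{\pm\infty\}$ and $\rho_i\in\Q$, with $\rho_i=0$ when $u_i$ is infinite. The values $f(a_i)$ are unconstrained.
\end{defn}

\begin{defn}[Ultimately Pseudo-Periodic Function]
A curve $f$ is \emph{UPP} with \emph{start} $T_f\in\Q^+$, \emph{length} $d_f\in\Q^+\setminus\{0\}$ and \emph{height} $c_f\in\Q$ if
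\begin{equation}\label{eq:UPP}
f(t+k\,d_f)=f(t)+k\,c_f\qquad\text{for all } t\ge T_f \text{ and all integers } k\ge0.
\end{equation}
We write $\U$ for the class of curves that are both PA and UPP.
\end{defn}

By induction, it is enough to check \eqref{eq:UPP} for $k=1$. A curve in $\U$ is stored as its three parameters together with the finite \emph{sequence} of points and open segments that describes it on $[0,T_f+d_f[$. In the terminology of \cite{ZNS}, a \emph{by-sequence} algorithm acts on such finite sequences, and a \emph{by-curve} algorithm on whole curves.

\begin{defn}[Special Classes]
A curve is \emph{ultimately affine} (UA) if it is finite and affine from some time on. It is \emph{ultimately constant} (UC) if it has a constant value less than $+\infty$ from some time on. A non-decreasing curve is \emph{weakly ultimately infinite} (wUI) if it takes the value $+\infty$.
\end{defn}

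A non-decreasing UPP curve $f$ satisfies $f(T_f)\le f(t)\le f(T_f)+k\,c_f$ on $[T_f,T_f+k\,d_f]$. It is therefore constant from $T_f$ on if $f(T_f)$ is infinite or $c_f=0$. Hence, if it is neither UC nor wUI, then $f(T_f)$ is finite, $c_f>0$, and $f(t)\to+\infty$.

\section{Lower and Upper Pseudo-Inverse of UPP Functions}\label{sec:inv}

\begin{defn}[Lower and Upper Pseudo-Inverse]
For a non-decreasing curve $f$ and a level $y\in\Q$, let
\begin{align*}
\lpi{f}(y)&=\inf\{t\mid f(t)\ge y\}=\sup\{t\mid f(t)<y\},\\
\upi{f}(y)&=\inf\{t\mid f(t)>y\}=\sup\{t\mid f(t)\le y\}.
\end{align*}
\end{defn}

In each line, the two sets split $\Q^+$ into a final and an initial interval, so the two expressions agree. To treat both operators at once, we let $\prec$ stand for $<$ in the lower case and for $\le$ in the upper case, and we write
\[
F(y)=\sup\{t\mid f(t)\prec y\}.
\]
When $F$ is viewed as a curve, it is restricted to $\Q^+$, and a negative start is read as $0$.

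\subsection{Properties of pseudo-inverses of UPP functions}

\begin{thm}\label{thm:inv}
Let $f\in\U$ be non-decreasing and neither UC nor wUI. Then $\lpi{f}$ and $\upi{f}$ belong to $\U$, with length $c_f$ and height $d_f$. A start of $\upi{f}$ is $f(T_f)$. Every rational greater than $f(T_f)$, in particular $f(T_f+d_f)$, is a start of $\lpi{f}$.
\end{thm}

\begin{proof}
Drop the subscript $f$, and recall that $c>0$. The claims on the parameters follow if $F(y+c)=F(y)+d$ whenever $f(T)\prec y$. For such $y$, the time $T$ lies in the set defining $F(y)$, and $T+d$ lies in the set defining $F(y+c)$. Removing everything below a member of a set does not change its supremum, so
\begin{align*}
F(y+c)&=\sup\{t+d\mid t\ge T,\ f(t+d)\prec y+c\}\\
&=d+\sup\{t\mid t\ge T,\ f(t)\prec y\}=d+F(y).
\end{align*}
That $F$ is a PA curve is shown independently in Proposition~\ref{prop:shape}.
\end{proof}

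\subsection{By-sequence algorithm for pseudo-inverses}

We use the notation of Definition~\ref{def:PA}. If $f$ is non-decreasing, then $u_0\le u_1\le\cdots$.

\begin{prop}\label{prop:shape}
Let $f\in\U$ be non-decreasing and let $y\in\Q$. If $i$ is the last index with $u_i\prec y$, then
\begin{equation}\label{eq:shape}
F(y)=\min\Bigl\{a_{i+1},\ a_i+\frac{y-u_i}{\rho_i}\Bigr\},
\end{equation}
where the quotient is read as $+\infty$ if $\rho_i=0$. If no index satisfies $u_i\prec y$, then $F(y)=0$; if all do, then $F(y)=+\infty$. In particular, $F$ is a PA curve.
\end{prop}

\begin{proof}
By monotonicity, $f\le u_j$ on $[0,a_j]$ and $f\ge u_j$ beyond $a_j$. Thus the condition $f(t)\prec y$ holds on $[0,a_j]$ if $u_j\prec y$, and fails beyond $a_j$ otherwise. This gives the values $0$ and $+\infty$. In the remaining case, it shows that the initial interval $\{t\mid f(t)\prec y\}$ ends in $[a_i,a_{i+1}]$. On $]a_i,a_{i+1}[$ the condition reads $u_i+\rho_i(t-a_i)\prec y$. This always holds if $\rho_i=0$, and otherwise it means $t\prec a_i+(y-u_i)/\rho_i$. Hence \eqref{eq:shape}.

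So $F$ has at most two affine pieces between $u_i$ and $u_{i+1}$, with rational coefficients. The $u_i$ tend to $+\infty$ or are eventually constant, so every bounded interval meets only finitely many pieces.
\end{proof}

Formula \eqref{eq:shape} applies on $]u_i,u_{i+1}]$ for $\lpi{f}$, and on $[u_i,u_{i+1}[$ for $\upi{f}$. This is the only difference between the two operators.

The formula is also an algorithm. Suppose that $f$ is given on $[0,b]$, and make $b$ a breakpoint, say $b=a_N$. The levels $y<f(b)$ involve only indices $i<N$, so we may replace $u_N$ by $f(b)$. The following steps then produce $F$ at all these levels.
\begin{enumerate}
\item Output the constant $0$ on $]-\infty,u_0[$.
\item For $i=0,\dots,N-1$, let $v_i=f(a_{i+1}^-)$. Output the segment rising from $a_i$ to $a_{i+1}$ on $]u_i,v_i[$, and then the constant $a_{i+1}$ on $]v_i,u_{i+1}[$. Skip empty intervals.
\item At each junction, take the left limit for $\lpi{f}$ and the right limit for $\upi{f}$.
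\end{enumerate}
This takes $O(N)$ arithmetic operations.

\subsection{By-curve algorithm for pseudo-inverses}

Let $f$ be as in Theorem~\ref{thm:inv}. Increasing $T_f$ if necessary, assume that $f(T_f)\ge0$. Run the above steps with $b=T_f+2d_f$ for $\lpi{f}$, and with $b=T_f+d_f$ for $\upi{f}$. In both cases, $f(b-d_f)$ is a start of $F$ and $f(b)=f(b-d_f)+c_f$. The output, restricted to $\Q^+$, therefore covers exactly the transient and one period of $F$. A jump of $f$ at $b$ needs no separate treatment.

\subsection{Corner cases: UC and wUI functions}

Proposition~\ref{prop:shape} also covers the non-decreasing curves in $\U$ that Theorem~\ref{thm:inv} leaves out. If $f$ is UC with final value $L$, then $F(y)=+\infty$ exactly when $L\prec y$. If $f$ is wUI and $j$ is the first index with $u_j=+\infty$, then $F(y)=a_j$ for all large $y$. In both cases $F\in\U$.

\section{Composition of UPP Functions}\label{sec:comp}

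Throughout this section, $f,g\in\U$, the inner curve $g$ is non-negative, non-decreasing and not wUI, and $h=f\circ g$. Thus $g$ takes values in $\Q^+$, and $c_g\ge0$. The outer curve $f$ need be neither monotone nor finite.

\subsection{Properties of composition of UPP functions}

\begin{thm}\label{thm:comp}
Let $f,g\in\U$, with $g$ non-negative, non-decreasing and not wUI. Let $m\ge1$ and $n\ge0$ be integers with $m\,c_g=n\,d_f$. Then $h=f\circ g$ belongs to $\U$, with
\[
d_h=m\,d_g,\qquad c_h=n\,c_f.
\]
Every time $T_h\ge T_g$ with $g(T_h)\ge T_f$ is a start. If $c_g=0$, then $T_g$ is a start.
\end{thm}

\begin{proof}
For $t\ge T_h$ we have $t\ge T_g$ and $g(t)\ge T_f$, so
\begin{equation}\label{eq:chain}
h(t+m\,d_g)=f\bigl(g(t)+m\,c_g\bigr)=f\bigl(g(t)+n\,d_f\bigr)=h(t)+n\,c_f.
\end{equation}
If $c_g>0$, then $g$ is unbounded and such a $T_h$ exists. If $c_g=0$, then $n=0$ and \eqref{eq:chain} needs only $t\ge T_g$. That $h$ is PA is shown independently in Proposition~\ref{prop:compPA}.
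\end{proof}

The parameters of \cite[Theorem 13]{ZNS} are a special case.

\begin{cor}\label{cor:comp}
Let $f$ and $g$ be as in Theorem~\ref{thm:comp}, and let $\tau=\max\{\lpi{g}(T_f),T_g\}$. Then $h$ has length $N_{d_f}D_{c_g}\,d_g$ and height $D_{d_f}N_{c_g}\,c_f$. If $\tau$ is finite, every time greater than $\tau$ is a start. So is $\tau$ itself when $g(\tau)\ge T_f$, and in particular when $g$ is right-continuous at $\tau$. If $\tau=+\infty$, then $T_g$ is a start.
\end{cor}

\begin{proof}
Take $m=N_{d_f}D_{c_g}$ and $n=D_{d_f}N_{c_g}$, so that $m\,c_g=N_{d_f}N_{c_g}=n\,d_f$. Every $t>\tau$ exceeds $\sup\{s\mid g(s)<T_f\}$, hence $g(t)\ge T_f$. Right-continuity extends this inequality to $t=\tau$. If $\tau=+\infty$, then $g$ is bounded by $T_f$, so $c_g=0$.
\end{proof}

The only part of \cite[Theorem 13]{ZNS} that the corollary does not assert is the single equation $h(\tau+d_h)=h(\tau)+c_h$ in the case $g(\tau)<T_f$. Section~\ref{sec:poc} shows that this equation can fail.

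\begin{rem}[UA operands]\label{rem:UA}
If $f$ is affine from $T_f$ on, with slope $\rho_f=c_f/d_f$, then \eqref{eq:UPP} holds for all \emph{rational} $k\ge0$. Thus $n$ need not be an integer in \eqref{eq:chain}. Likewise, $m$ may be any positive rational if $g$ is affine from $T_g$ on, with slope $\rho_g=c_g/d_g$. This gives the parameters of \cite[Propositions 15--17]{ZNS}, with starts as in Theorem~\ref{thm:comp}.
\begin{itemize}
\item If $g$ is UA with $\rho_g>0$, take $n=1$. Then $d_h=d_f/\rho_g$ and $c_h=c_f$.
\item If $f$ is UA, take $m=1$. Then $d_h=d_g$ and $c_h=\rho_f\,c_g$.
\item If both are UA, every rational $m>0$ is allowed, so $h$ is UA with slope $\rho_f\,\rho_g$.
\end{itemize}
\end{rem}

\subsection{By-sequence algorithm for composition}

The shape of $h$ comes from the usual subdivision argument, also used in \cite[Section 5.2]{ZNS}.

\begin{prop}\label{prop:compPA}
If $f$ and $g$ are PA and $g$ takes values in $\Q^+$, then $f\circ g$ is PA.
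\end{prop}

\begin{proof}
Let $J$ be the open interval between two consecutive breakpoints of $g$. If $g$ is constant on $J$, so is $f\circ g$. Otherwise $g$ is affine, injective and bounded on $J$, so it sends only finitely many points of $J$ to breakpoints of $f$, and these points are rational. They cut $J$ into open intervals, each of which $g$ maps into a single piece of $f$. On each of them, $f\circ g$ is affine or equal to an infinite constant.
\end{proof}

Since our $g$ is non-decreasing, it visits the pieces of $f$ in order. One simultaneous pass over the two sequences therefore performs this subdivision, in a number of arithmetic operations that is linear in their total size.

\subsection{By-curve algorithm for composition}

Choose $T_h$, $d_h$ and $c_h$ by Theorem~\ref{thm:comp} or Remark~\ref{rem:UA}, and let $b=T_h+d_h$. The above pass, applied to $g$ on $[0,b[$ and to $f$ on $[g(0),g(b^-)]$, returns the transient and one period of $h$.

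\section{Proof of Concept}\label{sec:poc}

Consider the stair function $g(t)=\lceil t\rceil$, with $T_g=0$ and $d_g=c_g=1$. Here $a_i=i$, $u_i=i+1$ and $\rho_i=0$. For $y\ge0$, Proposition~\ref{prop:shape} gives
\[
\upi{g}(y)=\lfloor y\rfloor,\qquad \lpi{g}(y)=\bigl[\lceil y\rceil-1\bigr]^+ .
\]
As Theorem~\ref{thm:inv} predicts, the first is pseudo-periodic from $g(T_g)=0$, and the second from every positive level. The level $0$ is not a start of the second with these parameters, since $\lpi{g}(1)=\lpi{g}(0)=0$. So the strict inequality in Theorem~\ref{thm:inv} cannot be relaxed.

Now let $f(t)=[t-1]^+$, with $T_f=d_f=c_f=1$, and let $h=f\circ g$. Since $\lpi{g}(1)=0$, the formulas of \cite[Theorem 13]{ZNS} give $\tau=0$ and $d_h=c_h=1$. However,
\[
h(\tau+d_h)=f(1)=0,\qquad\text{whereas}\qquad h(\tau)+c_h=f(0)+1=1 .
\]
Hence $\tau$ is not a start, although every positive time is one by Corollary~\ref{cor:comp}. The proof in \cite{ZNS} takes $g(t)\ge T_f$ and $t\ge\lpi{g}(T_f)$ to be equivalent. It is known that they are for right-continuous $g$, but not in general (see Lemma~1 of \cite{LeBoudec} and the discussion before it).

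\section{Conclusions}\label{sec:end}

The closure results of \cite{ZNS} rest on two short facts about translations. Pseudo-inversion of a non-decreasing curve that is neither UC nor wUI exchanges the length and the height of its period. Composition with a finite, non-negative, non-decreasing inner curve chains two periods, once a multiple of the inner height equals a multiple of the outer length. Piecewise affinity follows from formula \eqref{eq:shape} and from a subdivision. Continuity enters only in deciding whether the period of a composition may start exactly at $\tau$. When $\tau$ is finite, an implementation can test whether $g(\tau)\ge T_f$, and use any later start if the test fails.

\begin{thebibliography}{99}

\bibitem{Cruz} R.~L. Cruz. A calculus for network delay, Parts I and II. \emph{IEEE Transactions on Information Theory} 37(1), 1991.

\bibitem{Chang} C.-S. Chang. \emph{Performance Guarantees in Communication Networks}. Springer, 2000.

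\bibitem{LBT} J.-Y. Le Boudec and P.~Thiran. \emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}. LNCS 2050, Springer, 2001.

\bibitem{BT} A.~Bouillard and \'E.~Thierry. An algorithmic toolbox for network calculus. \emph{Discrete Event Dynamic Systems} 18(1):3--49, 2008.

\bibitem{Liebeherr} J.~Liebeherr. Duality of the max-plus and min-plus network calculus. \emph{Foundations and Trends in Networking} 11(3--4):139--282, 2017.

\bibitem{IWRR} S.~M. Tabatabaee, J.-Y. Le Boudec and M.~Boyer. Interleaved weighted round-robin: a network calculus analysis. \emph{IEICE Transactions on Communications}, 2021.

\bibitem{ZNS} R.~Zippo, P.~Nikolaus and G.~Stea. Extending the network calculus algorithmic toolbox for ultimately pseudo-periodic functions: pseudo-inverse and composition. arXiv:2205.12139, May 2022. Journal version in \emph{Discrete Event Dynamic Systems}, 2023.

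\bibitem{Isospeed} R.~Zippo, P.~Nikolaus and G.~Stea. Isospeed: improving (min,+) convolution by exploiting (min,+)/(max,+) isomorphism. In \emph{Proc.\ ECRTS}, 2023.

\bibitem{Thesis} R.~Zippo. \emph{Analysis of Algorithmic and Computational Aspects of Deterministic Network Calculus}. PhD thesis, Universities of Florence, Pisa and Siena, 2023.

\bibitem{LeBoudec} J.-Y. Le Boudec. A theory of traffic regulators for deterministic networks with application to interleaved regulators. arXiv:1801.08477, 2018.

\bibitem{Wacker} P.~Wacker. Please, not \emph{another} note about generalized inverses. arXiv:2306.06989, 2023.

\end{thebibliography}

\end{document}
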